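# Loss Consistency of Regularized Minimizers without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Honorio and Jaakkola (2014) proved that regularized loss minimizers are loss consistent whenever the empirical loss converges to the expected loss uniformly, up to a scale function. We replace uniform convergence by convergence at each fixed hypothesis. In exchange, we ask that the *expected* loss be smooth along each coordinate, or more generally along the atoms of a norm. The samples may be dependent, the hypothesis class unbounded, the expected loss nonconvex, and the empirical loss nowhere continuous.

For the $\ell_1$-norm in $p$ dimensions and smoothness of order $\beta\ge2$, we obtain an excess loss of order $(\log p/n)^{\beta/(2\beta+2)}$, and we show that this is minimax optimal. For analytic expected losses, we recover the rate $\sqrt{\log p/n}$ up to one factor of $\log n$. Our estimator regularizes a smooth fit to the empirical loss. Some such step is necessary: no regularizer added to the raw empirical loss can beat $(\log p/n)^{1/3}$, even when the expected loss is quadratic. We also derive fast rates, norm consistency, sparsistency and sign consistency.

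## 1. Introduction

Many learning methods minimize an empirical loss plus a regularizer. Such a method is *loss consistent* if the expected loss of its output approaches the smallest possible value. Guarantees on the parameters, their support and their signs are often deduced from this property.

Honorio and Jaakkola (2014) gave a general criterion for it. Their Assumption A, *scaled uniform convergence*, asks that with probability at least $1-\delta$,

$$(\forall\theta)\quad |\widehat{\mathcal L}_n(\theta)-\mathcal L(\theta)|\le\varepsilon_{n,\delta}\,c(\theta).\tag{1}$$

Their main theorem concerns a regularizer $\mathcal R\ge c$ with weight $\alpha\varepsilon_{n,\delta}$, where $\alpha\ge1$. It states that every $\xi$-approximate minimizer satisfies

$$\mathcal L(\widehat\theta_n)-\mathcal L(\theta^*)\le\varepsilon_{n,\delta}\big(\alpha\mathcal R(\theta^*)+c(\theta^*)\big)+\xi.\tag{2}$$

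The difficulty lies in verifying (1), which depends on how the individual sample losses vary with $\theta$. Li and Honorio (2018) keep this assumption in their extension to perturbed data. Localized analyses (Xu & Zeevi, 2020) and robust estimators (Lugosi & Mendelson, 2018; Oliveira & Resende, 2023) also depend on the supremum of an empirical process.

Uniform convergence can fail even for convex Lipschitz losses (Shalev-Shwartz et al., 2010a; Feldman, 2016; Burla & Livni, 2026). Learning remains possible there because *every sample loss* is convex; see Carmon et al. (2023) and, for unbounded classes, Lawrence et al. (2026). Other work exploits a smooth expected loss behind a rough empirical one. Horowitz (1992) does so for a particular loss. Jin et al. (2018) find stationary points when the two losses are uniformly close.

When nothing is known about the sample losses, the closest method we know is complexity regularization over a countable sieve (Barron, 1991). Combined with Maurey's sparsification (Pisier, 1981; Shalev-Shwartz et al., 2010b), it gives the rate $(\log p/n)^{1/3}$ for expected losses with bounded second derivatives. The case $\beta=2$ below should therefore be regarded as known.

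We show that no fixed sieve or regularizer improves on the exponent $1/3$, and we pass this barrier by modifying the loss instead. The result has the form (2) and attains the optimal rate for every $\beta\ge2$.

The main tool is a dimension-free inequality that bounds a function everywhere by its values at sparse grid points. Its proof combines Maurey's argument with the absorption step used for norming sets and sampling inequalities (Jetter et al., 1999; Wendland & Rieger, 2005). Those inequalities need the sample points to form a fine net, which for the $\ell_1$-norm takes exponentially many points in $p$. Ours needs only that each hypothesis be an average of grid points. For quadratic forms, passing from sparse vectors to all vectors is a known principle (Rudelson & Zhou, 2013; Oliveira, 2016).

## 2. Preliminaries

Let $\mathcal A\subset\mathbb R^p$ be a symmetric spanning set of $N$ *atoms*. Define

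$$\|\theta\|=\min\Big\{\sum_{a\in\mathcal A}w_a:\ \theta=\sum_{a\in\mathcal A}w_aa,\ w_a\ge0\Big\},\qquad z(\theta)=1+\|\theta\|.$$

The signed coordinate vectors give the $\ell_1$-norm, with $N=2p$. Section 4.2 lists other norms.

The empirical loss $\widehat{\mathcal L}_n$ is a random real function on $\mathbb R^p$, and the expected loss $\mathcal L$ is a deterministic one. The hypothesis class $\mathcal H\subseteq\mathbb R^p$ is arbitrary, and $\theta^*$ minimizes $\mathcal L$ over $\mathcal H$.

### 2.1. Scaled Pointwise Convergence

Our only probabilistic assumption concerns one hypothesis at a time.

**Assumption P** (Scaled pointwise convergence). *There are $\varepsilon_n>0$ and $q\in[0,1]$ such that, for each fixed $\theta\in\mathbb R^p$ and $t>0$,*

$$\mathbb P\Big[|\widehat{\mathcal L}_n(\theta)-\mathcal L(\theta)|>\varepsilon_n\sqrt t\,z(\theta)^q\Big]\le2e^{-t}.$$

For independent sample losses bounded in absolute value by $\sigma z(\theta)^q$, Hoeffding's inequality gives $\varepsilon_n=\sigma\sqrt{2/n}$. Thus $q=0$ covers bounded losses and $q=1$ covers losses of linear growth.

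### 2.2. Smoothness along Atoms

Fix $\beta\ge2$ and let $k=\lceil\beta\rceil-1$. A function $g:\mathbb R\to\mathbb R$ is *$(\beta,M)$-smooth* if it is $k$ times differentiable and

$$|g^{(k)}(x)-g^{(k)}(y)|\le M|x-y|^{\beta-k}\quad\text{for all }x,y.$$

A function $f:\mathbb R^p\to\mathbb R$ is $(\beta,M)$-smooth if $t\mapsto f(\theta+ta)$ is $(\beta,M)$-smooth for every $\theta$ and every atom $a$.

**Assumption S** (Smooth expected loss). *$\mathcal L$ is $(\beta,M)$-smooth.*

For the $\ell_1$-norm and integer $\beta$, it suffices that $|\partial^\beta\mathcal L/\partial\theta_j^\beta|\le M$ for each $j$. No condition is placed on mixed derivatives, or on the regularity of $\widehat{\mathcal L}_n$.

### 2.3. Super-Scale Regularizers and Norm-Loss Monotonicity

The next two assumptions are those of Honorio and Jaakkola, with a specific scale function.

**Assumption B** (Super-scale regularization). *With $c(\theta)=z(\theta)^{q+1}$, we have $c\le\mathcal R<\infty$ on $\mathcal H$.*

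Adding a constant to $\mathcal R$ does not change the minimizers. For $q=0$, every regularizer that dominates the norm is therefore allowed.

**Assumption C** (Norm-loss monotonicity). *For some nondecreasing function $b$, every $\theta\in\mathcal H$ satisfies $b(\|\theta-\theta^*\|_\infty)\le\mathcal L(\theta)-\mathcal L(\theta^*)$.*

### 2.4. The Fitted Loss

For integers $m\ge1$ and $K\ge0$, define the grid

$$\mathcal G_{m,K}=\{(a_1+\dots+a_K)/m:\ a_1,\dots,a_K\in\mathcal A\}.$$

Fix $\delta\in(0,1)$ and let $t_{m,K}=(K+m)\log(2N)+\log(2/\delta)$. Call a function $F$ *compatible* if

$$(\forall m,K)\,(\forall u\in\mathcal G_{m,K})\qquad|F(u)-\widehat{\mathcal L}_n(u)|\le\varepsilon_n\sqrt{t_{m,K}}\;z(u)^q.\tag{3}$$

Let $M'$ be the smallest element of $\{\varepsilon_n,2\varepsilon_n,4\varepsilon_n,\dots\}$ for which a compatible $(\beta,M')$-smooth function exists. The *fitted loss* $\widetilde{\mathcal L}_n$ is any such function, or zero if there is none. Choosing the smoothest function inside a confidence region is a familiar device in nonparametric regression (e.g., Davies et al., 2009). It does not require knowing $M$.

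Our estimator is any $\widehat\theta_n\in\mathcal H$ such that

$$\widetilde{\mathcal L}_n(\widehat\theta_n)+\lambda_n\mathcal R(\widehat\theta_n)\le\xi+\inf_{\theta\in\mathcal H}\big\{\widetilde{\mathcal L}_n(\theta)+\lambda_n\mathcal R(\theta)\big\}.\tag{4}$$

All our upper bounds hold on the event that $\mathcal L$ is compatible, for every permitted choice of $\widetilde{\mathcal L}_n$ and $\widehat\theta_n$.

## 3. Theoretical Results

Proofs are given in Appendix A.

### 3.1. Loss Consistency

For $\tau\in(0,1]$, define

$$\varepsilon_{n,\delta}(\tau)=16\,\varepsilon_n\Big(\frac k\tau\sqrt{\log(2N)}+\sqrt{\log(2/\delta)}\Big).$$

**Theorem 1** (Loss consistency). *Under Assumptions P and S, with probability at least $1-\delta$, all $\tau\in(0,1]$ and $\theta\in\mathbb R^p$ satisfy*

$$|\widetilde{\mathcal L}_n(\theta)-\mathcal L(\theta)|\le\varepsilon_{n,\delta}(\tau)\,c(\theta)+\frac{3M\tau^\beta}{k!}.\tag{5}$$

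*If Assumption B also holds and $\lambda_n=\alpha\varepsilon_{n,\delta}(\tau)$ with $\alpha\ge1$, then on the same event*

$$\mathcal L(\widehat\theta_n)-\mathcal L(\theta^*)\le\varepsilon_{n,\delta}(\tau)\big(\alpha\mathcal R(\theta^*)+c(\theta^*)\big)+\frac{6M\tau^\beta}{k!}+\xi.\tag{6}$$

*In (6), $\theta^*$ may be replaced by any element of $\mathcal H$.*

The parameter $\tau$ enters the estimator only through $\lambda_n$. To read off a rate, fix $\beta$ and $\delta$, write $\epsilon=\varepsilon_n\sqrt{\log(2N)}$, and suppose $\epsilon\le M$. The choice $\tau=(\epsilon/M)^{1/(\beta+1)}$ gives

$$\mathcal L(\widehat\theta_n)-\mathcal L(\theta^*)\le O\Big(M^{\frac1{\beta+1}}\,\epsilon^{\frac\beta{\beta+1}}\,\alpha\mathcal R(\theta^*)\Big)+\xi.\tag{7}$$

Two limiting cases do better.

- **Polynomial losses.** If $\mathcal L$ has degree at most $k$ along each atom, then $M=0$. Taking $\tau=1$ gives a rate of order $k\epsilon$.
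- **Analytic losses.** Suppose that for every integer $\beta\ge2$, Assumption S holds with $M=M_1\beta!\,\rho^\beta$, where $\rho\ge1$. Take $\beta=\max\{2,\lceil\log(1/\varepsilon_n)\rceil\}$ and $\tau=1/(e\rho)$. The middle term of (6) is then at most $6M_1\beta\varepsilon_n$, and the rate has order $\epsilon\log(1/\varepsilon_n)$.

The old and new hypotheses can also be mixed. Suppose the loss is a sum of one part satisfying (1) and another satisfying Assumptions P and S. Fit only the second part, and add the two penalties. Adding (1) to (5) in the proof of (6) bounds the excess loss by the sum of the right sides of (2) and (6), with probability at least $1-2\delta$. The theorem of Honorio and Jaakkola is the case in which the second part is absent.

Theorem 1 rests on the following deterministic fact. Its constants depend on neither $p$ nor $N$.

**Lemma 1** (Sparse sampling inequality). *Let $f$ be $(\beta,M)$-smooth, and let $A>0$ and $D\ge0$. Suppose that*

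$$|f(u)|\le\big(A\sqrt{K+m}+D\big)z(u)^q\quad\text{for all }m,K\text{ and }u\in\mathcal G_{m,K}.$$

*Then for all $\tau\in(0,1]$ and $\theta\in\mathbb R^p$,*

$$|f(\theta)|\le7\Big(\frac{Ak}\tau+D\Big)z(\theta)^{q+1}+\frac{M\tau^\beta}{k!}.$$

### 3.2. Fast Rates

The error of the fitted loss is both small and smooth, so its derivatives are small too. This allows the usual cone argument (Bickel et al., 2009) for losses that have no empirical gradient.

**Theorem 2** (Fast rate). *Consider the $\ell_1$-norm under Assumptions P and S. Suppose that $\theta^*$ has $s$ nonzero entries, and that $\mathcal L(\theta)-\mathcal L(\theta^*)\ge\frac\nu2\|\theta-\theta^*\|_2^2$ on $\mathcal H$ for some $\nu>0$. Let $\mathcal R=z^{q+2}$, $\tau\in(0,1]$ and*

$$\lambda_n\ge\frac{8k}\tau\Big(\varepsilon_{n,\delta}(\tau)+\frac{6M\tau^\beta}{k!}\Big).$$

*Then with probability at least $1-\delta$,*

$$\mathcal L(\widehat\theta_n)-\mathcal L(\theta^*)\le\frac{162\,s\,\lambda_n^2\,c(\theta^*)^2}\nu+2\xi.\tag{8}$$

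For $\varepsilon_n\asymp n^{-1/2}$ and $\tau$ as in (7), this has order $s(\log p/n)^{(\beta-1)/(\beta+1)}$. When $\beta>3$, it decays faster in $n$ than the $n^{-1/2}$ rate that (2) typically gives, even though uniform convergence is not assumed.

### 3.3. Norm Consistency, Sparsistency and Sign Consistency

The deductions that Honorio and Jaakkola make from (2) carry over.

**Theorem 3** (Recovery). *Add Assumption C to the hypotheses of Theorem 1 or 2, and let $\Gamma$ be the right side of (6) or (8), respectively. Let $\zeta=\sup\{x:b(x)\le\Gamma\}$. With probability at least $1-\delta$, we have $\|\widehat\theta_n-\theta^*\|_\infty\le\zeta$. On that event, if every nonzero entry of $\theta^*$ exceeds $2\zeta$ in magnitude, then zeroing the entries of $\widehat\theta_n$ of magnitude at most $\zeta$ recovers the support and signs of $\theta^*$.*

### 3.4. Lower Bounds

In this section we use the $\ell_1$-norm and $\mathcal H=\mathbb R^p$. We first show that the trade-off in (6) is unavoidable.

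**Theorem 4** (Minimax optimality). *Let $\sigma,M>0$, $B\ge1$ and $q\in[0,1]$. Let $s$ be an integer with $1\le s\le p/256$, and put $\tau=B/\sqrt s$.*

*(a) For every estimator, there is an i.i.d. problem with sample losses bounded by $\sigma z(\theta)^q$, a $(\beta,M)$-smooth expected loss and $\|\theta^*\|_1=B$, such that with probability at least $1/2$,*

$$\mathcal L(\widehat\theta_n)-\mathcal L(\theta^*)\ge c_\beta\min\Big\{\frac{\sigma B^{q+1}}\tau\sqrt{\frac{\log(p/s)}n},\ M\tau^\beta,\ \sigma B^q\Big\}.$$

*Here $c_\beta>0$ depends only on $\beta$.*

*(b) Suppose instead that the expected loss is only required to be $M$-Lipschitz in $\ell_1$, with $q=0$ and $\|\theta^*\|_1\le1$. Then the same statement holds with the bound $c_0\min\{\sigma\sqrt{p/n},M,\sigma\}$, where $c_0>0$ is universal.*

The first two entries in (a) correspond to the first two terms of (6), at the same $\tau$. Fix $\sigma,M,B$, let $n\le p\le e^n$ with $n$ large, and take $s=\lceil(n/\log p)^{1/(\beta+1)}\rceil$. Then (a) and (7) show that the minimax rate is

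$$\Theta\Big((\log p/n)^{\frac\beta{2\beta+2}}\Big).$$

By (b), Lipschitz continuity of the expected loss gives no consistency at all in this range.

Next we show that a better regularizer cannot replace the fitting step. Penalties may take the value $+\infty$, so sieves and constraints are included.

**Theorem 5** (Limit of regularizing the raw loss). *There is a universal constant $C_0$ with the following property. Let $s$ be an integer with $1\le s\le p/256$ and $s^3\log(p/s)\ge C_0n$. Let $\mathcal P:\mathbb R^p\to[0,\infty]$ be any deterministic, lower semicontinuous penalty that is not identically infinite; it may depend on $n$.*

*Then there is an i.i.d. problem with $\mathcal L(\theta)=\|\theta-\theta^*\|_2^2$ and $\|\theta^*\|_1=1$, satisfying Assumption P with $q=0$ and $\varepsilon_n=\sqrt{2/n}$, for which the following holds. With probability at least $1/2$, every minimizer of $\widehat{\mathcal L}_n+\mathcal P$ has excess loss at least $1/(4s)$.*

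For $n\le p\le e^n$ and $n$ large, this is a lower bound of order $(\log p/n)^{1/3}$. These expected losses are $(3,0)$-smooth, so Theorem 1 gives $O(\sqrt{\log p/n})$ on the same problems.

## 4. Examples

### 4.1. Losses with Scaled Pointwise Convergence

**Regression with an Arbitrary Loss.** Noise in the response makes the expected loss smooth, however irregular the loss function is.

**Claim i.** *Let the samples $(x_i,y_i)$ be independent, with $|\langle a,x_i\rangle|\le1$ for all atoms. Let $y_i=g(x_i)+\omega_i$, where $g$ is any measurable function and $\omega_i$ is standard Gaussian and independent of $x_i$. Let $\varphi:\mathbb R\to[-1,1]$ be measurable, and set*

$$\widehat{\mathcal L}_n(\theta)=\frac1n\sum_i\varphi(y_i-\langle\theta,x_i\rangle).$$

*Then Assumption P holds with $q=0$ and $\varepsilon_n=\sqrt{2/n}$. Assumption S holds for every integer $\beta\ge2$, with $M=\sqrt{\beta!}$.*

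Condition (1) can fail here even for $p=1$ and $x_i=1$. Let $-\varphi$ be the indicator of a dense open set of Lebesgue measure at most one. Then $\mathcal L\ge-1/2$ everywhere, while for every sample $\widehat{\mathcal L}_n=-1$ on a dense set.

**Exponential Families with a Simulated Partition Function.** For maximum likelihood, Honorio and Jaakkola verify (1) by cancelling the exact log-partition function. That cancellation is unavailable when the function is estimated by a separate simulation at each $\theta$. The estimate below is the standard one from thermodynamic integration.

**Claim ii.** *Let $P_\theta$ have density $e^{\langle\theta,\mathbf t(x)\rangle}/\mathcal Z(\theta)$ with respect to a probability measure, where $|\langle a,\mathbf t(x)\rangle|\le1$ for all atoms. Let $x_1,\dots,x_n$ be i.i.d. from any distribution. For each $\theta$ and $i$, independently draw $U$ uniformly from $[0,1]$ and then $x_i^\theta\sim P_{U\theta}$. Set*

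$$\widehat{\mathcal L}_n(\theta)=\frac1n\sum_i\langle\theta,\mathbf t(x_i^\theta)-\mathbf t(x_i)\rangle.$$

*Its mean $\mathcal L$ is the expected negative log-likelihood. Assumption P holds with $q=1$ and $\varepsilon_n=\sqrt{8/n}$. Assumption S holds for every integer $\beta\ge2$, with $M=2^{\beta+1}\beta!$.*

Both claims fall in the analytic case, and give the rate $\log n\sqrt{\log N/n}$.

**Dependent Samples.** Assumption P needs only a scalar concentration inequality. For bounded losses along a uniformly ergodic Markov chain with mixing time $t_{\rm mix}$, it holds with $\varepsilon_n=O(\sqrt{t_{\rm mix}/n})$ (Paulin, 2015).

### 4.2. Norms

Suppose a norm has infinitely many atoms. A symmetric $1/2$-net of them, taken in that norm, defines a norm within a factor of two of it. The usual nets of Euclidean spheres give the following sizes.

- For the latent group $\ell_{1,2}$-norm with $G$ possibly overlapping groups of size at most $g$, $\log N=O(g+\log G)$. This includes the $k$-support norm, whose groups are all subsets of a given size.
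- For the trace norm on $d_1\times d_2$ matrices, $\log N=O(d_1+d_2)$.

Adding a nonnegative term to a regularizer preserves Assumption B. Elastic net, total variation and nonconvex terms are therefore allowed.

### 4.3. Rates and Novel Results

Table 1 summarizes the $\ell_1$ case. To our knowledge, the minimax rates for $\beta>2$, the analytic rate, and the separation from all regularizers of the raw loss are new.

*Table 1. Order of the excess loss under Assumption P, for $\varepsilon_n\asymp n^{-1/2}$, $n\le p\le e^n$ and bounded $\|\theta^*\|_1$.*

| Expected loss | Raw loss, any regularizer (lower bound) | Fitted loss (upper bound) |
|---|---|---|
| Smooth of order $\beta\ge2$ | $(\log p/n)^{1/3}$ | $(\log p/n)^{\beta/(2\beta+2)}$, minimax optimal |
| Analytic | $(\log p/n)^{1/3}$ | $\log n\,\sqrt{\log p/n}$ |
| Polynomial of fixed degree $\ge2$ | $(\log p/n)^{1/3}$ | $\sqrt{\log p/n}$ |

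## 5. Concluding Remarks

Smoothness of the expected loss can take the place of uniform convergence, and Theorem 4 determines the cost of this exchange. When (1) already holds at the rate $\sqrt{\log p/n}$, the bound (2) remains better than (7) for finite $\beta$.

Our guarantees are statistical. The fitted loss solves an infinite-dimensional convex feasibility problem, and we give no efficient algorithm for it. We also do not claim that Theorem 2, the logarithmic factor in the analytic case, or the rates for norms other than $\ell_1$ are optimal.

## A. Detailed Proofs

### A.1. A One-Dimensional Inequality

We use a classical inequality of Landau–Kolmogorov type, and include its proof to fix the constants.

**Lemma 2.** *Let $g:\mathbb R\to\mathbb R$ be $(\beta,M)$-smooth and let $\tau>0$. Then $g'$ is locally Lipschitz. For $j\in\{1,2\}$ and every $x$ at which $g^{(j)}$ exists,*

$$|g^{(j)}(x)|\le\Big(\frac k\tau\Big)^j\Big(\sup_{|t|\le\tau}|g(x+t)|+\frac{M\tau^\beta}{k!}\Big).$$

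*Proof.* If $k\ge2$, then $g$ is twice continuously differentiable. If $k=1$, then $\beta=2$ and $g'$ is $M$-Lipschitz, which also settles the case $k=1$, $j=2$.

In the remaining cases $j\le k$. Let $P(t)$ be the Taylor polynomial of degree $k$ of $g(x+t)$ at $t=0$. The Lagrange remainder and the Hölder condition give $|g(x+t)-P(t)|\le M\tau^\beta/k!$ for $|t|\le\tau$.

The function $T(\phi)=P(\tau\sin\phi)$ is a trigonometric polynomial of degree at most $k$, and $T^{(j)}(0)=\tau^jg^{(j)}(x)$ for these $j$. Bernstein's inequality $\|T^{(j)}\|_\infty\le k^j\|T\|_\infty$ finishes the proof. □

### A.2. Proof of Lemma 1

Fix $\tau$, and write

$$e_\tau=\frac{M\tau^\beta}{k!},\qquad W(\theta)=\Big(\frac{Ak}\tau+D\Big)z(\theta)^{q+1},\qquad\Lambda=\sup_\theta\frac{(|f(\theta)|-e_\tau)_+}{W(\theta)}.$$

We must show that $\Lambda\le7$.

**Step 1: $\Lambda$ is finite.** In this step only, constants may depend on everything except the point considered.

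Choose a basis of $\mathbb R^p$ consisting of atoms. Since $\mathcal A$ is symmetric, a point $u$ with integer coordinates in this basis lies in $\mathcal G_{1,K}$ for some $K\le C\|u\|$. Hence $|f|\le Cz^{q+1}$ at all such points.

We now free the coordinates one at a time. Let $g$ be $(\beta,M)$-smooth and let $l$ be an integer. On $[l,l+k]$, the function $g$ is within $Mk^\beta$ of a polynomial of degree $k$. Lagrange interpolation of that polynomial gives

$$\sup_{[l,l+1]}|g|\le C\Big(M+\max_{0\le i\le k}|g(l+i)|\Big).$$

Apply this along each basis direction in turn. A bounded shift changes $z$ by at most a bounded factor, so after $p$ steps we have $|f|\le Cz^{q+1}$ on $\mathbb R^p$. Thus $\Lambda<\infty$, and

$$|f|\le\Lambda W+e_\tau.\tag{9}$$

**Step 2: random rounding.** Fix $\theta$, and put $B=\|\theta\|$ and $z=1+B$. Enumerate the atoms, and write $\theta=\sum_{i=1}^Nw_ia_i$ with $w_i\ge0$ and $\sum_iw_i=B$. Let

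$$m=\lceil9z(k/\tau)^2\rceil\le10z(k/\tau)^2.$$

Independently round each $w_i$ to one of its two neighbouring multiples of $1/m$, obtaining $Y_i\ge0$ with $\mathbb EY_i=w_i$. If $x$ is the fractional part of $mw_i$, then

$$v_i:=\operatorname{Var}Y_i=\frac{x(1-x)}{m^2}\le\frac{w_i}m.$$

Therefore

$$\sum_iv_i\le\frac Bm\le\frac{\tau^2}{9k^2}\le\frac19.\tag{10}$$

The point $X=\sum_iY_ia_i$ lies in $\mathcal G_{m,K}$ for $K=m\sum_iY_i$. We have

$$\mathbb E(K+m)=mz,\qquad\mathbb Ez(X)^2\le\mathbb E\Big(1+\sum_iY_i\Big)^2\le\frac{10}9z^2.$$

The hypothesis, the Cauchy–Schwarz inequality and Jensen's inequality give

$$\mathbb E|f(X)|\le\big(A\sqrt{mz}+D\big)\sqrt{10/9}\;z^q\le\frac{10}3W(\theta).\tag{11}$$

**Step 3: the bias of rounding.** Let $X_i=\sum_{l\le i}Y_la_l+\sum_{l>i}w_la_l$, so that $X_0=\theta$ and $X_N=X$.

Condition on $Y_1,\dots,Y_{i-1}$, and put $g(t)=f(X_{i-1}+ta_i)$. The increment $Y_i-w_i$ has mean zero, variance $v_i$ and magnitude at most one. Taylor's formula and Lemma 2 give

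$$\big|\mathbb E\,g(Y_i-w_i)-g(0)\big|\le\frac{v_i}2\operatorname*{ess\,sup}_{|t|\le1}|g''(t)|\le\frac{v_ik^2}{2\tau^2}\Big(\sup_{|t|\le2}|g(t)|+e_\tau\Big).\tag{12}$$

Let $S$ be the sum of the coefficients defining $X_{i-1}$. It has mean $B$ and variance at most $B/m\le B$. For $|t|\le2$ we have $z(X_{i-1}+ta_i)\le3+S$, and

$$\mathbb E(3+S)^2\le(3+B)^2+B\le9z^2.$$

Since $q+1\le2$, it follows that $\mathbb E(3+S)^{q+1}\le9z^{q+1}$. By (9), the last parenthesis in (12) therefore has expectation at most $9\Lambda W(\theta)+2e_\tau$. Summing over $i$ and using (10), we get

$$|\mathbb Ef(X)-f(\theta)|\le\frac1{18}\big(9\Lambda W(\theta)+2e_\tau\big).\tag{13}$$

**Step 4: absorption.** By (11) and (13),

$$|f(\theta)|-e_\tau\le\Big(\frac{10}3+\frac\Lambda2\Big)W(\theta)$$

for every $\theta$. Hence $\Lambda\le10/3+\Lambda/2$. As $\Lambda$ is finite, $\Lambda\le20/3<7$. □

### A.3. Proof of Theorem 1

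We have $|\mathcal G_{m,K}|\le N^K$ and $N\ge2$. By Assumption P, the probability that $\mathcal L$ is not compatible is at most

$$\sum_{m\ge1}\sum_{K\ge0}2N^Ke^{-t_{m,K}}=\delta\sum_{m\ge1}(2N)^{-m}\sum_{K\ge0}2^{-K}\le\delta.$$

Suppose that $\mathcal L$ is compatible. By Assumption S, the number $M'$ exists and $M'\le\max\{\varepsilon_n,2M\}$. Thus $f=\widetilde{\mathcal L}_n-\mathcal L$ is $(\beta,M_0)$-smooth with $M_0=3M+\varepsilon_n$.

Both $\mathcal L$ and $\widetilde{\mathcal L}_n$ satisfy (3). So Lemma 1 applies to $f$ with $A=2\varepsilon_n\sqrt{\log(2N)}$ and $D=2\varepsilon_n\sqrt{\log(2/\delta)}$, and it gives

$$|f|\le\frac{14}{16}\varepsilon_{n,\delta}(\tau)\,c+\frac{M_0\tau^\beta}{k!}.$$

Since $\varepsilon_n\le\varepsilon_{n,\delta}(\tau)/16$ and $c\ge1$, this proves (5). For later use, it also proves

$$|f|+\frac{M_0\tau^\beta}{k!}\le\Big(\varepsilon_{n,\delta}(\tau)+\frac{6M\tau^\beta}{k!}\Big)c.\tag{14}$$

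Now write $\varepsilon=\varepsilon_{n,\delta}(\tau)$ and $h=3M\tau^\beta/k!$. Assumption B gives $\varepsilon c\le\lambda_n\mathcal R$ on $\mathcal H$. For any $\theta\in\mathcal H$, we apply (5), then (4), then (5) again:

$$\begin{aligned}\mathcal L(\widehat\theta_n)&\le\widetilde{\mathcal L}_n(\widehat\theta_n)+\lambda_n\mathcal R(\widehat\theta_n)+h\\&\le\widetilde{\mathcal L}_n(\theta)+\lambda_n\mathcal R(\theta)+h+\xi\\&\le\mathcal L(\theta)+\varepsilon\big(c(\theta)+\alpha\mathcal R(\theta)\big)+2h+\xi.\end{aligned}$$

This is (6). □

### A.4. Proof of Theorem 2

Work on the event of Section A.3, with the same $f$. Put $\gamma=q+1\le2$. A step of length at most one along a coordinate at most doubles $z$. Lemma 2 and (14) therefore give, for all $j$ and $\theta$,

$$|\partial_jf(\theta)|\le\frac{4k}\tau\Big(\varepsilon_{n,\delta}(\tau)+\frac{6M\tau^\beta}{k!}\Big)z(\theta)^\gamma\le\frac{\lambda_n}2z(\theta)^\gamma.$$

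Write $\Delta=\widehat\theta_n-\theta^*$, $\hat z=z(\widehat\theta_n)$, $z_*=z(\theta^*)$ and $\mathcal E=\mathcal L(\widehat\theta_n)-\mathcal L(\theta^*)$.

Move from $\theta^*$ to $\widehat\theta_n$ along coordinate segments. First bring each coordinate to the point nearest zero between its initial and final values, and then bring each to its final value. This path has length $\|\Delta\|_1$, and $z\le\max\{\hat z,z_*\}$ along it. Integrating the derivative bound and using (4) gives

$$\mathcal E-\xi\le\frac{\lambda_n}2\max\{\hat z,z_*\}^\gamma\|\Delta\|_1+\lambda_n\big(z_*^{\gamma+1}-\hat z^{\gamma+1}\big).\tag{15}$$

Let $d$ be the $\ell_1$-norm of $\Delta$ restricted to the support of $\theta^*$. The triangle inequality gives

$$z_*-\hat z\le d,\qquad\|\Delta\|_1\le2d+\hat z-z_*,\qquad\|\Delta\|_1\le\hat z+z_*.$$

If $\hat z\le z_*$, the right side of (15) is at most $\lambda_nz_*^\gamma d+(\gamma+1)\lambda_nz_*^\gamma d\le4\lambda_nz_*^\gamma d$.

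If $\hat z>z_*$, it is at most $\lambda_n\hat z^\gamma\big(\|\Delta\|_1/2-(\hat z-z_*)\big)$. This is nonpositive when $\hat z\ge3z_*$, and at most $9\lambda_nz_*^\gamma d$ otherwise.

Finally, $d\le\sqrt s\|\Delta\|_2\le\sqrt{2s\mathcal E/\nu}$. So in all cases

$$\mathcal E\le9\lambda_nc(\theta^*)\sqrt{2s\mathcal E/\nu}+\xi\le\frac{\mathcal E}2+\frac{81s\lambda_n^2c(\theta^*)^2}\nu+\xi.$$

Rearranging gives (8). □

### A.5. Proof of Theorem 3

Assumption C and the loss bound give $b(\|\widehat\theta_n-\theta^*\|_\infty)\le\Gamma$. Hence every entry is estimated within $\zeta$. The estimate of a zero entry then has magnitude at most $\zeta$. The estimate of an entry larger than $2\zeta$ in magnitude has the correct sign and magnitude above $\zeta$. □

### A.6. A Sparse Packing

Both lower bounds use the following Gilbert–Varshamov construction. Let $1\le s\le p/256$ and $d=\lfloor p/s\rfloor$.

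At most $2^sd^{s/2}$ words in $\{1,\dots,d\}^s$ agree with a given word in more than $s/2$ positions. Greedy selection thus produces at least $(d/4)^{s/2}$ words, any two of which differ in at least $s/2$ positions.

Take $s$ disjoint blocks of $d$ coordinates. Map each word to the vector that equals $B/s$ at the indicated coordinate of each block, and zero elsewhere. The resulting set $V$ satisfies

$$|V|\ge8,\qquad\log|V|\ge\frac s4\log\frac ps,\qquad\|v\|_1=B,\qquad\frac{B^2}s\le\|v-v'\|_2^2\le\frac{2B^2}s\tag{16}$$

for all distinct $v,v'\in V$.

### A.7. Proof of Theorem 4

**(a)** Fix an infinitely differentiable $\psi:[0,\infty)\to[0,1]$ that equals one only at zero and vanishes on $[1,\infty)$. For $v\in V$, let

$$\phi_v(\theta)=\psi\big(4\|\theta-v\|_2^2/\tau^2\big).$$

By (16), the sets $\{\phi_v>0\}$ are disjoint. On each of them, $\|\theta\|_1\ge B-\sqrt s\,\tau/2=B/2$.

Along a coordinate line, $\phi_v$ has the form $\psi(a+4(t-t_0)^2/\tau^2)$ with $a\ge0$. Each derivative of $x\mapsto\psi(a+x^2)$ is bounded uniformly in $a\ge0$ and $x$. Hence $\phi_v$ is $(\beta,C_\beta\tau^{-\beta})$-smooth for some constant $C_\beta$.

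Set

$$\Sigma=\frac{\sigma B^q}2,\qquad\eta=\min\Big\{\sqrt{\frac{\log|V|}{6n}},\ \frac{M\tau^\beta}{C_\beta\Sigma},\ 1\Big\}.$$

A sample is a vector $x\in\{-1,1\}^V$, with loss $\ell(\theta,x)=\Sigma\sum_vx_v\phi_v(\theta)$. This loss is bounded by $\sigma z(\theta)^q$.

Under the distribution $P_v$, the entries of $x$ are independent, $x_v$ has mean $-\eta$, and the other entries have mean zero. The expected loss is then $-\Sigma\eta\phi_v$. It is $(\beta,M)$-smooth, and its minimizer is $v$.

The Kullback–Leibler divergence of $P_v$ from the uniform distribution is at most the $\chi^2$-divergence, which equals $\eta^2$. So for $v$ uniform on $V$, the mutual information between $v$ and the $n$ samples is at most $n\eta^2\le\frac16\log|V|$. By Fano's inequality, every rule for identifying $v$ errs with average probability at least

$$1-\frac16-\frac{\log2}{\log|V|}\ge\frac12.$$

The sets $\{\phi_v>0\}$ are disjoint, so an estimator defines such a rule. Hence for some $v$, we have $\phi_v(\widehat\theta_n)=0$ with probability at least $1/2$ under $P_v$. The excess loss on this event is $\Sigma\eta$. Substituting (16) and $\sqrt s=B/\tau$ gives the bound.

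**(b)** Let $V$ be a maximal $1/2$-separated subset of the unit $\ell_1$-ball, with separation measured in $\ell_1$. Comparing volumes gives $|V|\ge2^p$. Repeat the argument of (a) with

$$\phi_v(\theta)=(1-4\|\theta-v\|_1)_+,\qquad\Sigma=\sigma,\qquad\eta=\min\Big\{\sqrt{\frac{\log|V|}{6n}},\ \frac M{4\sigma},\ 1\Big\}.$$

The sets $\{\phi_v>0\}$ are again disjoint, and $-\sigma\eta\phi_v$ is $M$-Lipschitz. □

### A.8. Proof of Theorem 5

Take $V$ from (16) with $B=1$, and let $\mathcal L_v(\theta)=\|\theta-v\|_2^2$. Each function $\mathcal L_v+\mathcal P$ attains its minimum.

Suppose that for some $v$, every minimizer $u$ has $\mathcal L_v(u)\ge1/(4s)$. Then the noiseless problem $\widehat{\mathcal L}_n=\mathcal L_v$ proves the theorem.

Otherwise, each $v$ has a minimizer $u_v$ with $\|u_v-v\|_2<1/(2\sqrt s)$. By (16), these points are distinct, and for $v\ne v'$,

$$\frac1{4s}<\mathcal L_{v'}(u_v)\le\frac4s.\tag{17}$$

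Fix $v_0\in V$, and let $\mu=\min(\mathcal L_{v_0}+\mathcal P)$, so that $\mu\ge\mathcal P(u_{v_0})$. For $v\ne v_0$, the optimality of $u_v$ gives

$$\mathcal P(u_v)\le\mathcal L_v(u_{v_0})+\mathcal P(u_{v_0})\le\mu+\frac4s.$$

Together with (17), this yields

$$\mathcal L_{v_0}(u_v)+\mathcal P(u_v)\le\mu+\frac8s.\tag{18}$$

Let a sample consist of independent standard Gaussians $x_v$, $v\ne v_0$, with loss

$$\ell(\theta,x)=\mathcal L_{v_0}(\theta)+\sum_{v\ne v_0}x_v\,1[\theta=u_v].$$

The expected loss is $\mathcal L_{v_0}$, and Assumption P holds as stated.

The sample means of the $x_v$ are $|V|-1\ge7$ independent $\mathcal N(0,1/n)$ variables. With probability at least $1/2$, their minimum is at most $-c_1\sqrt{\log|V|/n}$, where $c_1>0$ is universal. By (16) and the condition $s^3\log(p/s)\ge C_0n$, this is below $-8/s$ when $C_0$ is large enough.

On that event, (18) shows that $\widehat{\mathcal L}_n+\mathcal P<\mu$ at some $u_v$ with $v\ne v_0$. Outside the finite set of these points, $\widehat{\mathcal L}_n+\mathcal P\ge\mu$. Every minimizer is therefore some $u_v$ with $v\ne v_0$, and by (17) its excess loss exceeds $1/(4s)$. □

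### A.9. Proof of Claim i

Assumption P follows from Hoeffding's inequality. Let $\pi$ be the standard Gaussian density. Then

$$\mathcal L(\theta+ta)=\frac1n\sum_i\mathbb E\int\varphi(r)\,\pi\big(r+\langle\theta+ta,x_i\rangle-g(x_i)\big)\,dr.$$

Since $|\varphi|\le1$ and $|\langle a,x_i\rangle|\le1$, the derivative of order $\beta$ in $t$ is bounded in absolute value by

$$\int|\pi^{(\beta)}|=\mathbb E|H_\beta(\omega_1)|\le\sqrt{\beta!}.$$

Here $H_\beta$ is the probabilists' Hermite polynomial, whose second moment is $\beta!$. □

### A.10. Proof of Claim ii

We have $\mathcal Z(0)=1$ and $\frac d{du}\log\mathcal Z(u\theta)=\mathbb E_{P_{u\theta}}\langle\theta,\mathbf t(x)\rangle$. Integrating over $u\in[0,1]$ gives

$$\mathcal L(\theta)=\log\mathcal Z(\theta)-\langle\theta,\mathbb E\,\mathbf t(x_1)\rangle.$$

The summands of $\widehat{\mathcal L}_n(\theta)$ are independent and bounded by $2\|\theta\|$. Hoeffding's inequality then gives Assumption P.

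Fix $\theta$ and an atom $a$, and let $Y=\langle a,\mathbf t(x)\rangle$ with $x\sim P_\theta$. For $\beta\ge2$, the derivative of order $\beta$ of $\mathcal L$ along $a$ at $\theta$ equals that of $w\mapsto\log\mathbb Ee^{wY}$ at zero.

For complex $|w|\le1/2$, we have $|\mathbb Ee^{wY}-1|\le e^{1/2}-1<2/3$. The logarithm is therefore analytic on this disc, with modulus at most $\log3<2$. Cauchy's estimate bounds the derivative by $2^{\beta+1}\beta!$. □
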